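# WHEN CAN SCREENING REPLACE SORTING? OPTIMAL DECODING FOR RANK-INDUCIBLE METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Metric-aware decoders turn $d$ foreground probabilities into a mask by sorting them and choosing the best prefix. Safe screening avoids much of this sort for Tversky scores, but the prefix structure holds for the far larger class of rank-inducible metrics. We determine how much sorting each metric needs, assuming that it is semialgebraic, and continuous and strictly increasing in the true-positive count. The worst-case cost of exact decoding is $\Theta(d+A_d\log d)$, where $A_d$ is the largest number of distinct thresholds that can tie for the optimum. The lower bound holds for randomized algebraic computation trees with bounded error. One recursive screening algorithm attains this bound for every metric. It is also instance-optimal: on every multiset of probabilities, presented in random order, it is within a constant factor of every exact bounded-degree algebraic decision tree. Among power means of precision and recall, Dice is exactly the boundary between linear cost and the cost of sorting. For the Matthews correlation coefficient, we give a closed formula for the optimal cost of each input.

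## 1 INTRODUCTION

A segmentation network outputs probabilities, and a decoder must convert them into a mask. For most evaluation metrics, the best mask of a given size consists of the largest probabilities. The standard decoder therefore sorts the probabilities and scores all prefixes (Dai & Li, 2023; Wang & Dai, 2025). On large volumes, the sort is the expensive step.

Anonymous (2027) reduce this expense for plug-in Tversky scores. Two thresholds settle both tails of the ranking, and only the middle is sorted. An appendix of that paper extends the prefix structure to all *rank-inducible* metrics, including the Matthews correlation coefficient (MCC), but gives no screening rule for them. This raises a question: for which metrics, and on which inputs, can screening replace sorting, and can any other method do better?

### 1.1 Literature Review

**Prefix rules and threshold search.** Natarajan et al. (2015) derive prefix rules from monotonicity in the true-positive count. Yan et al. (2018) use quasi-concavity in the threshold to search for it efficiently. Unconstrained linear-fractional 0–1 programs with positive denominators can be solved in linear time by median selection (Hansen et al., 1991), so linear time for Tversky scores is known. Plug-in MCC has the same maximizers as the criterion of Otsu (1979), which is one-dimensional 2-means. The exact clustering algorithms surveyed by Grønlund et al. (2017) start from sorted input.

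**Instance optimality.** We use the random-order notion of Afshani et al. (2017). They prove that a version of the convex hull algorithm of Kirkpatrick & Seidel (1986) is instance-optimal against multilinear tests with a bounded number of arguments. Our algorithm combines that split-and-prune pattern with the tangent bounds of sandwich algorithms (Rote, 1992). A decoder compares sums of many probabilities, so our lower bound must allow tests that involve the whole input.

**Algebraic lower bounds.** Lower bounds from counts of faces and connected components are classical (Yao & Rivest, 1980; Ben-Or, 1983). Our instance-wise bound uses a Vitushkin-type count of grid boxes (Yomdin & Comte, 2004). Our randomized bound uses the hierarchical perturbations developed for polyhedra by Grigoriev et al. (1996) and Grigoriev (1999), followed by a deletion–restriction count in the manner of Zaslavsky (1975).

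### 1.2 Motivation and Contribution

A screening rule gives an upper bound on the work a decoder needs. It does not say whether the remaining work is necessary. We show that, once screening is applied recursively, the remaining work is necessary up to a constant factor.

There are three contributions. First, we give one screening algorithm for the whole class and prove that it is instance-optimal (Theorem 1). Second, we determine the worst-case complexity of every metric in the class, even when the decoder may err (Theorem 2). Third, we evaluate these bounds for standard metrics (Section 4).

## 2 RANK-INDUCIBLE METRICS AND DECODING COST

Let $\mathbf p\in[0,1]^d$ with $d\ge4$. For a mask $S\subseteq[d]$, write $p(S)=\sum_{j\in S}p_j$, and let $\mu=p([d])$. Any function of the expected confusion counts has the form
$$R(S)=\psi(|S|,p(S),\mu,d).$$
We suppress the last two arguments. For real $\tau,\mu\in[0,d]$, call $s$ *feasible* if $\max\{0,\tau+\mu-d\}\le s\le\min\{\tau,\mu\}$.

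**Assumption 1 (Regular rank-inducible metric).** *On its feasible domain, $\psi$ is semialgebraic in its four arguments, and it is continuous and strictly increasing in $s$.*

Semialgebraic functions include all formulas built from arithmetic, roots, minima and maxima. When $\tau$ or $\mu$ lies in $\{0,d\}$, only one $s$ is feasible, so any constant convention for $0/0$ is allowed. Tversky scores, MCC and Cohen's $\kappa$ satisfy the assumption.

Let $q_1\ge\dots\ge q_d$ be the sorted probabilities, and put
$$s_\tau=\sum_{j\le\tau}q_j,\qquad \pi_\tau=\psi(\tau,s_\tau),\qquad \pi^*=\max_{0\le\tau\le d}\pi_\tau .$$
Monotonicity gives $\max_S R(S)=\pi^*$.

**Model of computation.** In a *computation tree*, each node evaluates a real polynomial of degree at most $\Delta$ in the inputs and in the values computed at its ancestors, and branches on the sign. Leaves are labelled by masks. In a *decision tree*, the polynomials involve the inputs only. In both models, a node may read all $d$ inputs at unit cost. The *cost* of a run is the number of nodes evaluated, plus $d$ for writing the mask.

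A tree is *exact* if its mask is optimal for every input in $[0,1]^d$. A *bounded-error decoder* is a distribution over trees that returns an optimal mask with probability at least $2/3$ on every input. Programs that use arithmetic and comparisons unroll into computation trees.

By quantifier elimination, two values of $\psi$ can be compared with $O(1)$ polynomial sign tests. We fix any $\Delta\ge2$ large enough for these tests. All constants, including $c$ and $C$, depend only on $\psi$ and $\Delta$. Logarithms have base two.

## 3 RECURSIVE SAFE SCREENING

A *block* is an interval of ranks $I=(a,b]$. Its prefix sums are bounded by the envelope
$$u_I(\tau)=\min\{s_a+(\tau-a)q_{a+1},\ s_b-(b-\tau)q_b\}\ \ge\ s_\tau,\qquad a\le\tau\le b .$$
The envelope is feasible and equals $s_\tau$ at both ends. If $I\subseteq I'$, then $u_I\le u_{I'}$ on $I$. Call $I$ *constant* if $q_{a+1}=q_b$, in which case $u_I(\tau)=s_\tau$ throughout. For a nonconstant block, define
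$$B_I=\max_{\tau\in\{a+1,\dots,b-1\}}\psi(\tau,u_I(\tau)).$$
Given $s_a$, this bound needs only the sum, maximum and minimum of the block. It can be computed in $O(|I|)$ time without sorting.

If $B_I$ is at most a score already attained, no cutoff inside $I$ can improve on that score. The block can then be included or excluded as a whole.

> **Algorithm 1: Recursive safe screening**
>
> **Input:** Probabilities $\mathbf p$ and a metric $\psi$.
>
> To *process* a block $I=(a,b]$, update the best known prefix using $\pi_a$ and $\pi_b$. If $I$ is constant, use all of its prefix scores. Otherwise, insert $I$ into a max-heap with key $B_I$.
>
> 1. Process $(0,d]$.
> 2. While some key exceeds the best known score, remove the block $(a,b]$ with the largest key. Split it at rank $\lfloor(a+b)/2\rfloor$ by linear-time selection (Blum et al., 1973), and process both halves.
>
> **Output:** The best known prefix, extracted by one more selection.

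Repeated halving of $(0,d]$ defines a binary tree of blocks. Call a block of this tree *live* if it is nonconstant and $B_I\ge\pi^*$. The parent of a live block is live. Define the *screening cost*
$$\mathcal C(\mathbf p)=d+\sum_{I\text{ live}}|I| .$$
It depends only on the multiset of probabilities.

**Proposition 1 (Correctness and cost).** *Under Assumption 1, Algorithm 1 returns an optimal mask in $O(\mathcal C(\mathbf p))$ operations, and it is a decision tree of cost $O(\mathcal C(\mathbf p))$.*

The next theorem shows that no exact decision tree does better, even one designed for the multiset at hand.

**Theorem 1 (Instance optimality).** *Under Assumption 1, for every $\mathbf p$, every exact decision tree has average cost at least $c\,\mathcal C(\mathbf p)$ over the rearrangements of $\mathbf p$. Every exact computation tree has average cost at least $c\,\mathcal C(\mathbf p)/\log\log d$.*

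By averaging, Algorithm 1 is optimal among exact decision trees for every distribution of i.i.d. probabilities simultaneously.

To describe the worst case, call $\tau\in\{1,\dots,d-1\}$ an *optimal threshold* if $\pi_\tau=\pi^*$ and $q_\tau>q_{\tau+1}$. Define the *tie number* of the metric as
$$A_d=\max_{\mathbf p\in[0,1]^d}\#\{\text{optimal thresholds of }\mathbf p\}.$$

**Theorem 2 (Ties determine the worst case).** *Under Assumption 1, $\mathcal C(\mathbf p)\le C(d+A_d\log d)$ for all $\mathbf p$. Every bounded-error decoder made of computation trees has worst-case cost at least $c(d+A_d\log d)$.*

The complexity of a metric is thus decided by its exact ties. Near-ties cannot make the worst case harder, and randomization cannot make it easier.

## 4 APPLICATIONS TO STANDARD METRICS

### 4.1 Overlap Metrics

**Corollary 1 (Quasi-concave metrics).** *Under Assumption 1, suppose that $\psi$ is quasi-concave in $(\tau,s)$ for $0<\tau<d$, whenever $0<\mu<d$. Then $A_d\le2$, and Algorithm 1 takes $O(d)$ time.*

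This recovers linear time for Tversky scores and Cohen's $\kappa$, which are linear-fractional. It also covers the geometric mean of sensitivity and specificity, which is concave.

Let $\mathrm{PM}_r(x,y)=((x^r+y^r)/2)^{1/r}$ be the power mean, with $\mathrm{PM}_0(x,y)=\sqrt{xy}$. Applied to precision and recall, it gives Dice at $r=-1$ and the cosine, or Ochiai, score at $r=0$.

**Corollary 2 (Dice is the boundary).** *Let $r$ be rational and let $\psi=\mathrm{PM}_r(s/\tau,s/\mu)$, with value zero when $s=0$. The worst-case cost of decoding is $\Theta(d)$ if $r\le-1$ and $\Theta(d\log d)$ if $r>-1$. This holds for both exact and bounded-error decoders.*

### 4.2 Matthews Correlation Coefficient

Let $\psi=(ds-\tau\mu)/\sqrt{\tau(d-\tau)\mu(d-\mu)}$, with value zero when the denominator vanishes. The prefix sums $s_\tau=\tau/2+\sqrt{\tau(d-\tau)/(4d)}$ make all $d-1$ thresholds optimal, so Theorem 2 gives the full cost of sorting. The cost of an individual input is governed by its relative score gaps $\delta_\tau=1-\pi_\tau/\pi^*$.

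**Corollary 3 (The cost of each input).** *For MCC and nonconstant $\mathbf p$,*
$$\mathcal C(\mathbf p)=\Theta\left(\sum_{\tau=1}^{d-1}\log\frac{2}{\max\{\delta_\tau,1/d\}}\right).$$
*By Theorem 1, this is the optimal random-order cost of $\mathbf p$ among exact decision trees.*

For example, fix $a>0$ and suppose that $O(d\varepsilon^a)$ cutoffs have gap at most $\varepsilon$, for all $\varepsilon\ge1/d$. Then MCC is decoded exactly in linear time, however many local maxima its prefix scores have.

## 5 DISCUSSION

Rank-inducibility guarantees that one sort suffices, and the tie number determines whether its cost can be avoided. Recursive screening attains the optimal cost without knowing the tie number or the score gaps.

The results concern plug-in objectives and algebraic computation. Radix sorting of fixed-precision numbers lies outside the model, and we make no claim about GPU running times. For computation trees, Theorem 2 is tight, but Theorem 1 leaves a factor of $\log\log d$ that we have not been able to remove.

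## A GEOMETRY OF THE OPTIMAL LEVEL CURVE

Fix $\mathbf p$. For real $\tau\in[0,d]$, let $g(\tau)$ be the largest feasible $s$ with $\psi(\tau,s)\le\pi^*$. If there is none, let it be the smallest feasible $s$. For integer $\tau$ and feasible $s$,
$$s_\tau\le g(\tau),\qquad \psi(\tau,s)\le\pi^*\iff s\le g(\tau),\qquad \psi(\tau,s)\ge\pi^*\ \Rightarrow\ s\ge g(\tau).\tag{1}$$
If in addition $g(\tau)<\min\{\tau,\mu\}$, continuity gives $\psi(\tau,g(\tau))=\pi^*$.

**Lemma 1 (Pieces).** *There is a set $E\subset[0,d]$ of at most $C$ points, including $0$ and $d$, such that $g$ is twice continuously differentiable on each component of $[0,d]\setminus E$. Each component is either a* convex piece, *on which $g''\ge0$, or a* concave piece, *on which $g''<0$ and $g(\tau)<\min\{\tau,\mu\}$. If a closed interval $J$ lies in a concave piece and $\operatorname{dist}(J,E)\ge|J|$, then $\max_J|g''|\le C\min_J|g''|$.*

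*Proof.* The function $g$ is semialgebraic in $(\tau,\mu,d,\pi^*)$. Smooth cell decomposition (van den Dries, 1998, Chapter 7) gives a uniformly bounded number of open intervals on which $g$ is twice continuously differentiable and $g''$ has constant sign. Where $g''<0$, the graph touches each of the lines $s=\tau$ and $s=\mu$ at most once. Add these contact points to $E$.

On a concave piece, $\varphi=g''$ is semialgebraic of bounded complexity. It therefore satisfies an identity $\sum_{i=0}^{D}a_i(\tau)\varphi(\tau)^i=0$, where $D\le C$ and the $a_i$ are polynomials of degree at most $D$, not all zero. Add to $E$ the real parts of the complex roots of the nonzero $a_i$, when these lie in $[0,d]$. Each nonzero $|a_i|$ then varies on $J$ by a factor of at most $2^D$.

At each point of $J$, the two largest terms of the identity have moduli within a factor $D$ of each other. So for some $i<j$, the value $|\varphi|^{j-i}$ is within a factor $D4^D$ of the value of $|a_i/a_j|$ at the midpoint of $J$. The range of $\log|\varphi|$ on $J$ is thus covered by $(D+1)^2$ intervals of bounded length. This range is connected, so its length is bounded. □

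By (1), every live block $I=(a,b]$ has a *witness*: an integer $a<\tau_I<b$ with $u_I(\tau_I)\ge g(\tau_I)$. We say that $I$ lies in a piece if $[a,b]$ does.

**Lemma 2 (Slopes of live blocks).** *A convex piece contains at most two disjoint live blocks. A live block $(a,b]$ in a concave piece satisfies $q_b\le g'(\tau_I)\le q_{a+1}$.*

*Proof.* Since $s_a\le g(a)$ and $s_b\le g(b)$, the witness gives
$$q_{a+1}\ge\frac{g(\tau_I)-g(a)}{\tau_I-a},\qquad q_b\le\frac{g(b)-g(\tau_I)}{b-\tau_I}.$$
The concave case follows. In a convex piece, these inequalities give $q_{a+1}\ge g'(a)$ and $q_b\le g'(b)$. Suppose there are three disjoint live blocks, the first ending at $b$ and the third starting at $a'$. Then $q_{a'+1}\ge g'(a')\ge g'(b)\ge q_b$. The middle block is therefore constant, a contradiction. □

**Lemma 3 (Creating ties).** *Let $I=(a,b]$ be any block in a concave piece. Suppose $u_I\ge g$ at integers $\tau\le\tau'$ strictly between $a$ and $b$. Then some $\mathbf p'\in[0,1]^d$ has the same $\mu$ and $\pi^*$ as $\mathbf p$, and has prefix sums $s'_k=g(k)$ for $\tau\le k\le\tau'$. Consequently, $A_d\ge\tau'-\tau-1$.*

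*Proof.* Set $s'_k=\min\{g(k),u_I(k)\}$ on $[a,b]$ and $s'_k=s_k$ elsewhere. On $[a,b]$, this sequence is concave and lies between $s$ and $u_I$. Its first and last increments there are thus $q_{a+1}$ and $q_b$. Hence $s'$ is concave on $[0,d]$ with increments in $[0,1]$, and these increments define $\mathbf p'$. By (1), no prefix score of $\mathbf p'$ exceeds $\pi^*$.

The function $k\mapsto s_a+(k-a)q_{a+1}-g(k)$ is convex, nonpositive at $a$ and nonnegative at $\tau$. It is therefore nonnegative on $[\tau,b]$. Symmetrically, the other branch of $u_I$ is at least $g$ on $[a,\tau']$. So $s'=g$ on $[\tau,\tau']$, where every score equals $\pi^*$. By strict concavity, each integer strictly between $\tau$ and $\tau'$ is an optimal threshold. □

## B TECHNICAL PROOFS

Let $L_\ell$ be the total size of the live blocks at depth $\ell$. The sequence $L_\ell$ is nonincreasing, and $\mathcal C(\mathbf p)=d+\sum_\ell L_\ell$. If $L_\ell>0$, then $2^\ell<d$, and all blocks at depth $\ell$ have sizes in $[n/2,n]$, where $n=\lceil d/2^\ell\rceil\le2d/2^\ell$.

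### B.1 Proof of Proposition 1

Between iterations, every cutoff has either been scored or lies strictly inside a block in the heap. So the larger of the best known score and the largest key is at least $\pi^*$. This proves correctness at termination. It also shows that every removed block is live.

Splitting $I$ and processing its halves takes $O(|I|)$ operations, apart from the heap. If the explored tree has $k$ leaves, the heap takes $O(k\log k)$ operations. The total size of the split blocks is at least the sum of the leaf depths, which is at least $k\log k$. The total is therefore $O(\mathcal C(\mathbf p))$.

Every branch compares two inputs, or two values of $\psi$ at linear forms in the inputs, or two such linear forms. Hence the algorithm is a decision tree. □

### B.2 Proof of Theorem 1

We use the following bound (Pollack & Roy, 1993). For $r\ge k$ polynomials of degree at most $\Delta$ on $\mathbb R^k$, the sets on which all signs are fixed have at most $(Cr/k)^k$ connected components in total.

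**Lemma 4 (Counting boxes).** *Let $Z$ be a semialgebraic set with $N$ distinguished coordinates. Each of them ranges over an interval that is divided by $Q+1$ grid values into $Q$ closed subintervals. A* box *is a choice of one subinterval for each distinguished coordinate. Suppose that every point of $Z$ has at most $N/4$ distinguished coordinates at grid values. Suppose also that fixing any set of these coordinates at grid values leaves a section of $Z$ with at most $\beta$ components. Then $Z$ meets at most $\beta\,2^N(2Q+2)^{N/4}$ boxes.*

*Proof.* Given a box that meets $Z$, choose a point of the intersection with as many coordinates at grid values as possible. Fix those coordinates, and take the component of the section that contains the point. This component is path-connected. Along a path in it from the chosen point, no other distinguished coordinate can reach a grid value, because the first such point would contradict maximality.

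The section and its component therefore determine the box, up to two choices for each fixed coordinate. There are at most $2^N(Q+1)^{N/4}$ nonempty sections. □

We show that each leaf is reached by few rearrangements, by revealing a random rearrangement one scale at a time.

**Step 1: What a leaf certifies.** Let $\sigma$ be a uniformly random bijection from ranks to positions, and place $q_j$ at position $\sigma(j)$. Fix a leaf of depth at most $T$ that some rearrangement reaches, and let $S$ be its mask. Let $Z_0$ be the set of $\mathbf x\in[0,1]^d$ that reach this leaf and satisfy $x([d])=\mu$ and $x(S)=s_{|S|}$.

By exactness and strict monotonicity, $\pi_{|S|}=\pi^*$, and every rearrangement that reaches the leaf lies in $Z_0$. Every $\mathbf x\in Z_0$ has optimal value $\pi^*$, so (1) gives
$$x(U)\le g(|U|)\qquad\text{for all }\mathbf x\in Z_0\text{ and }U\subseteq[d].\tag{2}$$

**Step 2: Scales.** Let $m_0$ be a sufficiently large constant power of two. A *scale* is an $m\in\{m_0,2m_0,4m_0,\dots\}$ with $L_{2m}>0$. Fix a scale, and write $M=2^m$, $L=L_{2m}$ and $n=\lceil d/M^2\rceil$.

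Call a depth-$m$ block $J=(a,b]$ *good* if $\operatorname{dist}([a,b],E)\ge b-a$ and its live depth-$2m$ blocks, listed in order as $I_0,\dots,I_{K+1}$, satisfy $K\ge M^{7/8}$. By Lemma 2, a good block lies in a concave piece. Its *group* is $G=I_1\cup\dots\cup I_K$, and $|G|\ge M^{7/8}n/2$.

Let $N$ be the total size of the groups. Only $O(1)$ depth-$m$ blocks fail the distance condition. Each of the others has at most $M^{7/8}+2$ live depth-$2m$ blocks outside groups. Thus
$$N\ge L-CdM^{-1/8}.\tag{3}$$

Partition the ranks into *cells*: the groups, the remaining live depth-$2m$ blocks, and singletons. Let $\mathcal F_m$ record the image $\sigma(P)$ of every cell $P$. For the last scale, let $\mathcal F_{2m}$ record all of $\sigma$. Every nonsingleton cell at scale $2m$ lies within a live depth-$2m$ block. So $\mathcal F_{2m}$ determines both $\mathcal F_m$ and the images of the live depth-$2m$ blocks. Given $\mathcal F_m$, the restrictions of $\sigma$ to the cells are independent and uniform.

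**Step 3: The values in a group are spread out.** Fix a good $J=(a,b]$ with group $G$. Put $V_G=[g'(b),g'(a)]$, and let $\rho>0$ be its length. Lemma 2, applied to $I_0$ and $I_{K+1}$, shows that $q_j\in V_G$ for $j\in G$. Lemma 1 gives $|g''|\ge c\rho/(Mn)$ on $J$.

The *range* of a block is the interval between its smallest and largest probabilities. Consider an interval of length $\theta\rho$, where $\theta\ge1/M$. The blocks among $I_1,\dots,I_K$ whose ranges meet it are consecutive. All but the first and last of them have their ranges inside it, and hence also their values $g'(\tau_{I_k})$. If there are $r$ such inner blocks, their extreme witnesses are at least $(r-2)n/2$ apart, so $r\le2+C\theta M$. Therefore
$$\text{the blocks whose ranges meet the interval contain at most }C\theta M^{1/8}|G|\text{ ranks of }G.\tag{4}$$

**Step 4: Rigidity.** Condition on $\mathcal F_m$. Let $Z$ be the set of $\mathbf x\in Z_0$ such that:

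- $x(\sigma(P))=\sum_{j\in P}q_j$ for every cell $P$;
- for every group $G$, the coordinates in $\sigma(G)$ lie in $V_G$ and their squares sum to $\sum_{j\in G}q_j^2$.

The set $Z$ is determined by $\mathcal F_m$. It contains the input whenever the input reaches the leaf.

Fix a group $G$. At the witness $\tau$ of one of its blocks $I$, we have $g(\tau)-s_\tau\le u_I(\tau)-s_\tau\le n\rho$. Within $I$, the increments of both $g$ and $s$ lie in $V_G$. Hence $g(\tau)-s_\tau\le2n\rho$ for every $\tau\in G$.

Let $\mathbf x\in Z$. Let $\mathbf z$ list its coordinates in $\sigma(G)$ and let $\mathbf y$ list $(q_j)_{j\in G}$, both in nonincreasing order. Put $D_i=\sum_{k\le i}(z_k-y_k)$. If $\tau$ is the $i$th rank of $G$, then $[\tau]\setminus G$ is a union of cells. Apply (2) to its image together with the positions of $z_1,\dots,z_i$. This gives $s_\tau+D_i\le g(\tau)$, so $D_i\le2n\rho$. Since $D_{|G|}=0$ and $\|\mathbf z\|_2=\|\mathbf y\|_2$, summation by parts yields
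$$\|\mathbf z-\mathbf y\|_2^2=2\langle\mathbf z-\mathbf y,\mathbf z\rangle=2\sum_{i<|G|}D_i(z_i-z_{i+1})\le4n\rho^2.\tag{5}$$

Divide $V_G$ into $Q=M^{1/4}$ equal subintervals. By (5), at most $4nM^{4/5}\le8M^{-3/40}|G|$ indices have $|z_i-y_i|>\rho M^{-2/5}$. By (4), at most $C(Q+1)M^{-2/5+1/8}|G|\le CM^{-1/40}|G|$ indices have $y_i$ within $\rho M^{-2/5}$ of a grid value. For large $m_0$, at most $|G|/4$ entries of $\mathbf z$ are therefore grid values.

**Step 5: One scale.** The singleton cells fix all but $L$ coordinates. In a decision tree, each section of $Z$ is described by $T+O(L)$ polynomials in these coordinates. Lemma 4 applies to the $N$ group positions with $\beta=(C(1+T/L))^L$. So $Z$ meets at most $\beta C^NM^{N/16}$ boxes.

Call a box *compatible* with $\sigma$ if, for every rank $j$ in a group, the range of the depth-$2m$ block containing $j$ meets the subinterval chosen for position $\sigma(j)$. By (4) with $\theta=1/Q$, a fixed box allows at most $CM^{-1/8}|G|$ ranks at each position in $\sigma(G)$. Since $k!\ge(k/e)^k$, it is compatible with conditional probability at most $(CM^{-1/8})^N$.

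Let $\mathcal E_m$ be the event that some box meeting $Z$ is compatible. This event is determined by $\mathcal F_{2m}$, and it occurs whenever the input reaches the leaf. A union bound and (3) give
$$\log\Pr(\mathcal E_m\mid\mathcal F_m)\le-\frac{mL}{16}+\log\beta+CL+Cdm2^{-m/8}.\tag{6}$$
Now $\log(1+T/L)\le\log m+2T/(mL)$, and $C+\log m\le m/32$ for $m\ge m_0$. So the right side of (6) is at most
$$-\frac{mL_{2m}}{32}+\frac{2T}{m}+Cdm2^{-m/8}.$$

**Step 6: All scales.** The bounds on these conditional probabilities multiply across scales. Since $L_\ell$ is nonincreasing,
$$\sum_m2mL_{2m}\ge\mathcal C(\mathbf p)-(2m_0+1)d.\tag{7}$$
The leaf is therefore reached with probability at most $2^{-\mathcal C(\mathbf p)/64+T+Cd}$. There are at most $3^T$ leaves of depth at most $T$. Hence at least half of the rearrangements need $\mathcal C(\mathbf p)/192-Cd$ nodes or more. Every run also costs at least $d$, which proves the first claim.

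For a computation tree, add the at most $T$ node values as variables. Projection cannot increase the number of components, so (6) holds with $\beta=C^{T+L}$. There are $O(\log\log d)$ scales. Apply (6) only at the scale that maximizes $mL_{2m}$, use (7), and take the same union bound over leaves. This proves the second claim. □

### B.3 Proof of Theorem 2

**Upper bound.** Fix a depth $\ell$ with $L_\ell>0$. By Lemmas 1 and 2, all but $O(1)$ live blocks at this depth lie in concave pieces. In one such piece, let $I$ be the smallest interval containing all of them. The envelope $u_I$ is at least $g$ at the first and last witnesses. Lemma 3 then gives $|I|\le A_d+1+4d/2^\ell$. Thus $L_\ell\le C(A_d+d/2^\ell)$. Summing over $\ell<\log d$ proves the bound.

**A counting lemma.** Fix distinct numbers $w_1,\dots,w_n$. For a nonzero polynomial $F(x_1,\dots,x_n)$ and a permutation $\sigma$ of $[n]$, expand $F$ in the variables $y_k=w_k-x_{\sigma(k)}$. Let $\nu^\sigma(F)$ be the lexicographically smallest exponent vector that occurs. It is additive under products. Let $N(F)$ count the permutations $\sigma$ for which every entry of $\nu^\sigma(F)$ is positive.

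For a generic affine hyperplane $H\subset\mathbb C^n$, define
$$e(F)=(-1)^n\chi\big(\{\mathbf x\in\mathbb C^n:F(\mathbf x)\ne0\}\setminus H\big),$$
where $\chi$ is the Euler characteristic. For $n=0$, $H$ is empty and $e(F)=1$.

**Lemma 5.** $N(F)\le e(F)$.

*Proof.* Dimca & Papadima (2003, Theorem 1) show the following for a nonconstant homogeneous polynomial $h$ and a generic hyperplane $H\subset\mathbb P^n$: the number $(-1)^n\chi(\{h\ne0\}\setminus H)$ is the degree of the gradient map of $h$. Taking $h$ to be $x_0$ times the homogenization of $F$ gives $e(F)\ge0$.

We use induction on $n$. The case $n=0$ is immediate. Set $F_0=F$, and write $F_{j-1}=(x_j-w_1)^{a_j}F_j$, where $x_j-w_1$ does not divide $F_j$. Let $\bar F_j$ be the restriction of $F_j$ to $x_j=w_1$. If $a_j\ge1$, additivity of $\chi$ for complex varieties gives
$$e(F_{j-1})=e(F_j)+e(\bar F_j).$$

Suppose $\sigma(1)=j$. The first entry of $\nu^\sigma(F)$ is $a_j$. The factors $x_i-w_1$ with $i\ne j$ do not vanish at $\mathbf y=0$, so the other entries are those of $\bar F_j$ with respect to $w_2,\dots,w_n$. Therefore
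$$N(F)=\sum_{j:a_j\ge1}N(\bar F_j)\le\sum_{j:a_j\ge1}e(\bar F_j)=e(F)-e(F_n)\le e(F).\qquad\square$$

**Hard inputs.** If $d$ is bounded or $A_d\le\sqrt d$, the output cost $d$ already gives the lower bound. Otherwise, take $\mathbf p$ with $A_d$ optimal thresholds.

At these thresholds, $s_\tau=g(\tau)$. Among any three of the points $(\tau,s_\tau)$, the middle one lies strictly above the chord of the other two. So a convex piece contains at most two optimal thresholds, and some concave piece contains at least $cA_d$. Apply Lemma 3 with $a,\tau,\tau',b$ equal to the first, second, penultimate and last of these. We obtain $\mathbf p'$ with $s'=g$ on $[\tau,\tau']$, and $n:=\tau'-\tau-3=\Omega(A_d)$.

Let $w_k=q'_{\tau+1+k}$ for $1\le k\le n+1$. These values are distinct and lie strictly between $q'_{\tau+1}$ and $q'_{\tau'}$. Replace $w_1,\dots,w_n$ by variables $x_1,\dots,x_n$, and replace $w_{n+1}$ by the affine expression that preserves $\mu$. Keep all other entries of $\mathbf p'$ fixed.

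For a large integer $t$, put $\varepsilon_k=\exp(-t^{\,n+1-k})$. Define $\mathbf x^\sigma$ by $x_{\sigma(k)}=w_k-\varepsilon_k$ for all $k$. Define $\mathbf x^{\sigma,k}$ by reversing the sign of $\varepsilon_k$ alone. For large $t$, these inputs are valid and the perturbations preserve the ranking.

For $\mathbf x^\sigma$, every prefix sum is at most $g$. For $\mathbf x^{\sigma,k}$, the prefix sum at rank $\tau+1+k$ exceeds $g$ by $\varepsilon_k-\sum_{i<k}\varepsilon_i>0$.

Append to each leaf of the decoder one linear test: whether the mass of its mask $S$ exceeds $g(|S|)$. Let $T$ bound the resulting depth. The answer is never yes on $\mathbf x^\sigma$. By (1), it is yes on $\mathbf x^{\sigma,k}$ whenever the mask is optimal. So the two inputs follow different paths with probability at least $2/3$.

**Counting paths.** As $t\to\infty$, the monomial with exponent $\nu^\sigma(F)$ determines the sign of a fixed nonzero polynomial $F$ at both inputs. Their paths in any fixed tree are thus eventually constant. By bounded convergence, some tree has different limiting paths for at least $2/3$ of the pairs $(\sigma,k)$. For at least $n!/3$ permutations $\sigma$, the paths then differ for at least $n/2$ values of $k$.

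Fix such a $\sigma$. Regard each node value on the limiting path of $\mathbf x^\sigma$ as a polynomial in $\mathbf x$, and let $F$ be the product of those that are not identically zero. If the path of $\mathbf x^{\sigma,k}$ differs, the polynomial at the point of divergence has an odd $k$th exponent. So the set $W$ of zero entries of $\nu^\sigma(F)$ has size at most $n/2$. The permutation $\sigma$ is counted by $N(\tilde F)$, where
$$\tilde F=F\prod_{k\in W}(x_{\sigma(k)}-w_k).$$
This polynomial is determined by the path, by $W$ and by $\sigma|_W$. There are at most $3^T2^nn^{n/2}$ choices.

Introduce a variable for each node value, for the reciprocal of each factor of $\tilde F$, and for the reciprocal of the equation of $H$. Then $\{\tilde F\ne0\}\setminus H$ is homeomorphic to a real algebraic set in $O(T+n)$ variables, defined in degree at most $\Delta$. An algebraic set in $\mathbb R^k$ defined in degree at most $\Delta$ has total Betti number at most $\Delta(2\Delta-1)^{k-1}$ (Milnor, 1964). So $e(\tilde F)\le C^{T+n}$, and Lemma 5 gives
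$$n!/3\le3^T2^nn^{n/2}C^{T+n}.$$
Hence $T\ge cn\log n-Cn$. Since $n=\Omega(A_d)$ and $\sqrt d<A_d\le d$, the cost is $\Omega(d+A_d\log d)$. □

### B.4 Proof of Corollary 1

An input with an optimal threshold has $0<\mu<d$. Suppose $\tau_1<\tau_2<\tau_3$ are optimal thresholds. The chord from $(\tau_1,s_{\tau_1})$ to $(\tau_3,s_{\tau_3})$ is feasible, and quasi-concavity gives $\psi\ge\pi^*$ along it. The point $(\tau_2,s_{\tau_2})$ lies strictly above the chord, so $\pi_{\tau_2}>\pi^*$. This contradiction shows that $A_d\le2$. Now apply Theorem 2 and Proposition 1. □

### B.5 Proof of Corollary 2

For $\tau,\mu>0$, we have $\psi(\tau,s)=s/\mathrm{PM}_{-r}(\tau,\mu)$, so Assumption 1 holds. If $r\le-1$, the denominator is convex in $\tau$. Then $\psi$ is quasi-concave, and Corollary 1 applies.

If $r>-1$, the denominator is increasing and strictly concave in $\tau$. Take
$$\mu=d/2,\qquad\lambda=\mu/\mathrm{PM}_{-r}(d,\mu)<1,\qquad s_\tau=\min\{\tau,\ \lambda\,\mathrm{PM}_{-r}(\tau,\mu)\},$$
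with $s_0=0$. This sequence is concave, has increments in $[0,1]$ and ends at $\mu$, so it defines an input. All of its scores are at most $\lambda$. Equality holds for $\tau\ge d/2$, where $s$ is strictly concave. Thus $A_d\ge d/2-2$, and Theorem 2 applies. □

### B.6 Proof of Corollary 3

Let $\Gamma\ge d-1$ denote the sum in the statement, and put $h(\tau)=\sqrt{\tau(d-\tau)}$. Then $h\le d/2$ and $h''=-d^2/(4h^3)\le-2/d$.

Define $z_\tau=h(\tau)\pi_\tau/\pi^*=(1-\delta_\tau)h(\tau)$. This is a fixed positive multiple of $s_\tau-\tau\mu/d$, so it is concave and $0\le z\le h$. Apply the same affine transformation to $u_I$ to obtain $v_I\ge z$. A nonconstant block is live exactly when $v_I\ge h$ at some interior integer.

**Upper bound on $\mathcal C$.** Fix $\ell$ with $L_\ell>0$, and let $\eta=2^{-\ell/4}$. The depth-$\ell$ blocks not contained in $[\eta d,(1-\eta)d]$ have total size $O(\eta d)$.

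On any other block $I$, concavity and nonnegativity bound the slopes of $z$, $v_I$ and $h$ by $1/(2\eta)$ in absolute value. Also, $h\ge\eta d$ there. If $I$ is live, then $v_I=z$ at an endpoint and $v_I\ge h$ at the witness. So $h-z\le3|I|/(2\eta)$ on $I$, which gives $\delta_\tau\le3\cdot2^{-\ell/2}$. Hence
$$L_\ell\le Cd2^{-\ell/4}+\#\{\tau:\delta_\tau\le3\cdot2^{-\ell/2}\}.$$
Summing over $\ell<\log d$ gives $\mathcal C(\mathbf p)\le C\Gamma$.

**Lower bound on $\mathcal C$.** The maximal non-live blocks of the tree partition the ranks. If $\ell_I$ denotes the depth of such a block, then $\mathcal C(\mathbf p)=\sum_I|I|(1+\ell_I)$ and $|I|\ge d2^{-\ell_I-1}$.

For one such $I=(a,b]$, we have $v_I\le h$ at every integer of $[a,b]$. These integers split into at most two runs on which $v_I$ is affine. On a run $[a',b']$, the bound on $h''$ gives
$$h(\tau)-z_\tau\ge h(\tau)-v_I(\tau)\ge(\tau-a')(b'-\tau)/d .$$
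If $\tau$ is at distance $r$ from the nearer end of its run, then $\delta_\tau\ge2r^2/d^2$. Its term in $\Gamma$ is therefore at most $2\log(2d/(r+1))$. Each value of $r$ occurs at most four times, so $I$ contributes at most
$$8\sum_{r=0}^{|I|}\log\frac{2d}{r+1}\le C|I|(1+\ell_I).$$
Summing over $I$ gives $\Gamma\le C\,\mathcal C(\mathbf p)$. □
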